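\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}[2]{\mathsf{KL}(#1\:\Vert\:#2)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\paragraph}[1]{\par\medskip\textbf{#1}}

\title[Score-Based Transport Modeling in High Dimension]{Score-Based Transport Modeling\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

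\begin{document}

\begin{abstract}
Score-based transport modeling solves the Fokker-Planck equation by moving samples along an ordinary differential equation whose velocity is refitted, at every step, on those same samples. Existing accuracy guarantees are conditional on the quality of the learned score, which ties the method in high dimension to special structure in the solution. We remove this condition. For every uniformly elliptic Fokker-Planck equation on the $d$-dimensional torus with smooth, efficiently computable coefficients, the fully discrete algorithm reproduces all smooth, efficiently computable observables to accuracy $\eps$. The number of samples, the number of steps and the size of the network are polynomial in $d$, $1/\eps$, the time horizon and the size of the coefficients. Nothing is assumed about the score, and training need only reach a network that cannot be improved by replacing one unit. The proof shows that any residual left by training forces the flow to produce entropy, of which only a bounded amount is available. When some small network approximates the true score in mean square, the same run is also accurate in Kullback-Leibler divergence and recovers the entropy production rate. For mixing dynamics, the time-averaged error stays small over all horizons with a fixed number of samples.
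\end{abstract}

\maketitle

\section{Introduction}
Diffusion processes with many degrees of freedom are basic models in physics, chemistry and engineering. Their law solves a Fokker-Planck equation
\begin{equation}\label{eq:fpe}\tag{FPE}
\partial_t\rho_t^*=-\nabla\cdot\big(b_t\rho_t^*-D_t\nabla\rho_t^*\big),\qquad \rho_0^*=\rho_0,
\end{equation}
with drift $b_t(x)\in\R^d$ and diffusion matrix $D_t(x)$. Simulation of the underlying stochastic differential equation (SDE) gives expectations at a cost polynomial in $d$, but it does not supply a density or an entropy.

\paragraph{Probability flows.}
Equation~\eqref{eq:fpe} is also the continuity equation for the velocity $b_t-D_t\nabla\log\rho_t^*$. Boffi and Vanden-Eijnden~\cite{BVE} turned this fact into a high-dimensional solver, sequential \emph{score-based transport modeling} (SBTM). At each step a network $s$ is fitted to the current samples by score matching, and the samples are then advanced with velocity $b-Ds$. The output is an invertible map, so it comes with a density $\rho_t$ that can be evaluated. The method performs well in their experiments, which reach $d=100$.

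\paragraph{The missing guarantee.}
The analysis in~\cite{BVE} concerns continuous time and infinitely many samples, and gives
\begin{equation}\label{eq:bve}
\kl{\rho_T}{\rho_T^*}\le\frac12\int_0^T\!\!\int|s_t-\nabla\log\rho_t|_{D_t}^2\,\rho_t\,dx\,dt .
\end{equation}
This bound does not say that the algorithm makes its right-hand side small, and there are three obstacles to showing that it does. First, $\nabla\log\rho_t$ depends on second derivatives of all the earlier networks, so there is no reason for the next network to be able to fit it. Even the exact score is not known to have a small representation in general. Second, the samples are reused, and so are not independent after the first step. Third, as noted in~\cite{BVE}, errors might accumulate in time. In view of the first obstacle, methods of this kind have been described as relying implicitly on strong structural assumptions about the score~\cite{HSX}.

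\paragraph{Accuracy without the score.}
We show that expectations are accurate with no such assumption. The error in an observable is the time integral of one directional derivative of the training loss, taken along the gradient of a solution of the backward Kolmogorov equation. Unlike the score, this gradient is always well approximated by a small network. It remains to show that training makes the directional derivative small, although the best network in the class may fit the score badly. If the derivative is not small, then the trained network presses against its size constraint, and the flow expands volume rapidly at the samples. This cannot last, because the entropy of a density on the torus is bounded above. Overfitting can imitate expansion at the samples, but only to the extent allowed by the number of bits in the networks.

\subsection{Contributions}
All results concern the discrete algorithm, with forward Euler steps and a single set of samples reused throughout.
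\begin{itemize}[leftmargin=.2in]
\item We prove an explicit error bound for nonconvex network classes and arbitrary, possibly degenerate, diffusion matrices (Theorem~\ref{thm:budget}). It involves neither the score nor the Lipschitz constant of the learned flow map.
\item We deduce our main result (Theorem~\ref{thm:poly}): SBTM solves every elliptic equation with smooth, efficiently computable coefficients, for all smooth, efficiently computable observables at once, with polynomially many samples, steps and parameters. No weak coupling, convexity or mixing is needed.
\item We show that the mere existence of a small network close to the true score in mean square makes the same run accurate in KL divergence and in the entropy production rate (Theorem~\ref{thm:kl}).
\item We show that for mixing dynamics the errors in observables do not accumulate, on average over time (Theorem~\ref{thm:long}).
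\end{itemize}
To our knowledge, these are the first a priori bounds for SBTM that are polynomial in the dimension and assume nothing about the score. They bound the size of the model and of the data. The cost of the search performed in training is discussed in Section~\ref{sec:remarks}.

\subsection{Notation and assumptions}\label{sec:notation}
We work on $\Omega=\R^d/\Z^d$. The functions $b$, $\sigma$ and $\rho_0>0$ are smooth, with $b$, $\sigma$ and their first derivatives bounded uniformly in $t\ge0$. We assume that $D_t=\sigma_t\sigma_t^{\mathsf T}\preceq I$, which can be arranged by rescaling time. We write $\mu(\phi)=\int\phi\,d\mu$, $H(\rho)=-\int\rho\log\rho$ and $\osc\phi=\sup\phi-\inf\phi$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $|f|_D^2=f\cdot Df$. The generator of the SDE is
\[
\cL_tu=b_t\cdot\nabla u+\nabla\cdot(D_t\nabla u).
\]
A \emph{backward solution} is a solution of $\partial_tu+\cL_tu=0$. For any such solution, $\rho_t^*(u_t)$ is constant in time. Finally, we set $\ell_0=\sup\log\rho_0\ge0$ and
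\[
\beta=\sup_{t,x}\max\{1,|b_t|,|\nabla b_t|,|\nabla\cdot b_t|\},\qquad
\|g\|=\sup_{t,x}\max\{|g|,|\nabla(D_tg)|,|\nabla\cdot(D_tg)|\}
\]
for a vector field $g$ on $\Omega$.

\section{Related work}
\paragraph{Score-based solvers.}
Moving samples with an estimated score was proposed with kernel estimators in~\cite{MRO} and with neural networks in~\cite{BVE}, using the loss of Hyv\"arinen~\cite{Hyv}. The analyses in~\cite{BVE,Shen,LWX} bound the error by a score or self-consistency error that is taken as given. Ilin, Sushko and Hu~\cite{ISH} also treat the training dynamics, assuming a lower bound on the tangent kernel and agreement between the empirical and population losses. Zhou and Li~\cite{ZL} bound the error of a related scheme by the residual of a tangent-space projection. Kim, Lee and Son~\cite{KLS} analyze actual empirical minimizers in a kernel space for the Landau equation. They obtain a mean-field limit at fixed regularization, and remove the regularization at the level of densities under regularity and source hypotheses. Here we assume no bound on any training error relative to a score.

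\paragraph{Deterministic particle methods.}
Blob methods~\cite{CCP} replace the score by a mollified expression. For a related nonlocal model, particle estimates with polynomial rates were recently proved in dimension one~\cite{ABPR}. The closest precedent for our entropy argument is the work of Banerjee, Balasubramanian and Ghosal~\cite{BBG} on Stein variational gradient descent, continued in~\cite{HBBG} for its regularized form. They use the relative entropy of the joint law of the particles to bound a time-averaged Stein discrepancy from a fixed target. Their argument differentiates an explicit kernel interaction. A trained network need not depend continuously on the samples, so we use instead a coding argument in the style of Barron and Cover~\cite{BC}, applied to the Jacobian of the flow.

\paragraph{Networks and Kolmogorov equations.}
Backward solutions can be approximated by networks of polynomial size, by freezing the noise in a Monte Carlo scheme~\cite{GHJW,JSW}. In complexity theory the same device is due to Adleman~\cite{Adl}. Appendix~\ref{app:approx} adapts it to the norm that we need. The use of backward solutions to estimate weak errors is classical~\cite{TT}.

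\paragraph{Learning without approximation.}
A model can pass a large class of tests without being close to the truth. This principle underlies the regularity lemma of~\cite{TTV}, and it is connected to loss minimization in~\cite{BGHKN}. In those works the distribution of the data is fixed and the loss is bounded below. In SBTM the learner moves its own data, and the infimum of the empirical loss over all vector fields is $-\infty$. The entropy bound takes the place of a lower bound on the loss.

\paragraph{Generative modeling.}
Mean-square accuracy of the score suffices for stochastic samplers~\cite{CCLLSZ}, while likelihood bounds for deterministic samplers trained on external data call for control of higher-order errors~\cite{Lu}. Theorem~\ref{thm:kl} needs only a mean-square approximation hypothesis. Its proof uses the variational lower bound on the log-density from stochastic control~\cite{Fle,HLC}.

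\section{Methodology}
\subsection{The algorithm}
Let $\cG=-\cG$ be a finite set of $C^1$ vector fields with $\|g\|\le1$. We call its elements \emph{units}. They may be single neurons or deep networks with finite-precision weights. The score is modeled by a network of width $m$ and scale $M$ in the class
\[
\cF=\Big\{\frac Mm\sum_{j=1}^mg_j:\ g_1,\dots,g_m\in\cG\Big\}.
\]
Let $t_k=kh$, and let $\mu_k$ be the empirical measure of the samples $X_k^1,\dots,X_k^n$. Inside an average over $\mu_k$, the coefficients are evaluated at time $t_k$. The loss is the one used in~\cite{BVE},
\[
L_k(s)=\mu_k\big(|s|_D^2+2\nabla\cdot(Ds)\big).
\]

\begin{algorithm}[ht]
\caption{Sequential SBTM~\cite{BVE}, with a local stopping rule.}\label{alg}
\begin{algorithmic}[1]
\State Draw $X_0^1,\dots,X_0^n$ independently from $\rho_0$.
\For{$k=0,1,2,\dots$}
\State Train: find $s_k=\frac Mm\sum_jg_j\in\cF$ such that replacing any one $g_j$ by another unit lowers $L_k$ by at most $M^2/m^2$.
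\State Move: set $v_k=b_{t_k}-D_{t_k}s_k$, $\Phi_k(x)=x+hv_k(x)$ and $X_{k+1}^i=\Phi_k(X_k^i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every minimizer of $L_k$ over $\cF$ satisfies the stopping rule, so Algorithm~\ref{alg} includes the original algorithm for this class. A \emph{run} is any sequence of choices allowed by the rule. All probabilities below refer to the initial samples, and the conclusions hold for all runs simultaneously. The learned density $\rho_k$ is the pushforward of $\rho_0$ under $\Phi_{k-1}\circ\dots\circ\Phi_0$.

\subsection{An entropy budget}
Define the residual of training in the direction $f$, and its largest value on a unit, by
\[
R_k(f)=\mu_k\big(s_k\cdot Df+\nabla\cdot(Df)\big),\qquad r_k=\max_{g\in\cG}|R_k(g)|.
\]
Thus $2R_k$ is the derivative of $L_k$ at $s_k$. Put
\[
Q_k=1+\beta^2+\mu_k(|s_k|_D^2)+Mr_k,\qquad B(t)=1+\ell_0+6\beta^2t .
\]

\begin{theorem}[Entropy budget]\label{thm:budget}
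Suppose that
\begin{equation}\label{eq:params}
M\ge\beta,\quad m\ge3M^2,\quad 4hM^2\le1,\quad nh\ge1+m\log|\cG|,\quad n\ge\log(1/\delta).
\end{equation}
With probability at least $1-\delta$, every run satisfies
\begin{equation}\label{eq:budget}
h\sum_{k<K}Q_k\le B(t_K)\qquad\text{for all }K\ge1 .
\end{equation}
Moreover, let $u$ be a $C^2$ backward solution on $[t_j,t_K]$ whose space-time Hessian has operator norm at most $A$. Suppose that each $\nabla u_{t_k}$ lies within $\|\cdot\|$-distance $\eta$ of $\Lambda\conv\cG$. Then every run satisfies
\begin{equation}\label{eq:weak}
|\mu_K(u_{t_K})-\mu_j(u_{t_j})|\le\vartheta\,h\sum_{k=j}^{K-1}Q_k,\qquad\text{where}\quad\vartheta=\frac\Lambda M+\eta+hA .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:budget}. Taking $j=0$ and $u_{t_K}=\phi$ gives, on the event~\eqref{eq:budget},
\begin{equation}\label{eq:weak0}
|\mu_K(\phi)-\rho_{t_K}^*(\phi)|\le|\mu_0(u_0)-\rho_0(u_0)|+\vartheta B(t_K).
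\end{equation}
The first term on the right is the Monte Carlo error of the initial samples. In the second, only $\nabla u$ has to be approximated. Enlarging $M$ reduces the error even if the score is far from every element of $\cF$.

\subsection{Polynomial complexity}\label{sec:poly}
We measure all sizes by a single integer $N\ge2d$. A smooth function of $x$, or of $(t,x)$, with scalar, vector or matrix values is \emph{$(c,r)$-tame} if:
\begin{enumerate}[label=(\roman*),leftmargin=.35in]
\item all partial derivatives of its entries of order at most $r$ are bounded by $N^c$;
\item for each $t$ and each integer $j\ge1$, some Boolean circuit of size at most $(2^jN)^c$ computes its entries to within $2^{-j}$ at every point of the grid $2^{-j}\Z^d$.
\end{enumerate}
Condition (ii) holds for any function that can be evaluated in time polynomial in $N$ and the inverse accuracy. In particular, it holds for the usual explicit formulas and for polynomial-size networks with polynomially bounded weights and bounded depth. Fix $c\ge1$, the accuracy $\eps=N^{-c}$ and a horizon $T\le N^c$. Our hypothesis is the following.

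\medskip
\noindent\textbf{(H)} The coefficients $b$ and $\sigma$ are $(c,5)$-tame, $\ell_0\le N^c$, and either
\begin{enumerate}[label=(\alph*),leftmargin=.5in]
\item $D_t(x)\succeq N^{-c}I$ for all $t$ and $x$, or
\item $\sigma$ does not depend on $x$, and $T\sup\|\nabla b\|_{\mathrm{op}}\le c\log N$.
\end{enumerate}
\medskip

We use a generic family of units that does not depend on the equation. Let $J$ be the smallest power of two larger than $d$, and let $1/a\ge2$ be a power of two. For $0\le j<J$, let $y_j(x)$ be the lower corner of the cell containing $x$ in the shifted grid $a(\Z^d+j\mathbf 1/J)$. Appendix~\ref{app:lookup} gives an explicit $C^1$ partition of unity $(\pi_j)_{j<J}$ such that $\pi_j$ vanishes near the faces of the $j$th grid. A \emph{lookup unit} is a field
\begin{equation}\label{eq:unit}
g(x)=\pm\kappa\sum_{j<J}\pi_j(x)\Big[\,p\big(y_j(x)\big)+G\big(y_j(x)\big)\big(x-y_j(x)\big)\Big],
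\end{equation}
where the map $y\mapsto(p(y),G(y))\in[-1,1]^d\times[-1,1]^{d\times d}$ is computed by a circuit of size at most $P$. The factor $\kappa=aN^{-C_0}$, with $C_0$ depending only on $c$, ensures that $\|g\|\le1$. Since a Boolean gate is a threshold neuron, a lookup unit is a deep network with a fixed encoder and decoder. Let $\cG(a,P)$ be the set of all these units. Counting circuits gives $\log|\cG(a,P)|=O(P\log P)$.

\begin{theorem}[No curse of dimensionality]\label{thm:poly}
For every $c$ there is a constant $C$ with the following property. There are parameters
\[
a^{-1},\ P,\ M,\ m,\ h^{-1},\ n\ \le\ N^C,
\]
depending only on $c$, $d$ and $N$, such that for every equation satisfying \textup{(H)}, with probability at least $1-e^{-N}$, every run of Algorithm~\ref{alg} with $\cG=\cG(a,P)$ satisfies
\[
|\mu_k(\phi)-\rho_{t_k}^*(\phi)|\le\eps\qquad\text{and}\qquad|\rho_k(\phi)-\rho_{t_k}^*(\phi)|\le\eps
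\]
for all $t_k\le T$ and all $(c,4)$-tame functions $\phi$.
\end{theorem}

Theorem~\ref{thm:poly} is proved in Appendix~\ref{app:poly}. The observables need not be known to the algorithm. In the elliptic case (a), the dependence on the horizon, on the Lipschitz constant of the drift and on the inverse temperature is polynomial. The theorem therefore covers strongly coupled, metastable and irreversible dynamics.

\subsection{The density and the entropy production rate}
The estimate of the entropy production rate supplied by the flow is $\dot H_k=\mu_k(\nabla\cdot v_k)$. Its target is $\dot H_t^*=\frac d{dt}H(\rho_t^*)$. For a time-dependent vector field $f$, define
\[
\zeta(f)=\int_0^T\rho_t^*\big(|f_t-\nabla\log\rho_t^*|_{D_t}^2\big)\,dt,\qquad
W(f)=1+\osc\log\rho_0+T\big(2\beta+\sup|f|^2\big).
\]

\begin{theorem}[Strong accuracy]\label{thm:kl}
Assume \textup{(H)} with \textup{(a)}, and let $\log\rho_0$ be $(c,4)$-tame. The parameters in Theorem~\ref{thm:poly} can be chosen so that, on the same event, every run also satisfies
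\[
\max\bigg\{\kl{\rho_K}{\rho_{t_K}^*},\ \sum_{k<K}\int_{t_k}^{t_{k+1}}|\dot H_k-\dot H_t^*|\,dt\bigg\}\le\eps+8\inf_fW(f)\,\zeta(f)
\]
for all $t_K\le T$. The infimum is over all $(c,5)$-tame vector fields.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. In contrast to~\eqref{eq:bve}, the right-hand side is a property of the equation and does not depend on the run. The factor $W(f)$ is polynomial in $N$. The field $f$ only has to exist, and its derivatives need not approximate those of the score.

\subsection{Long times}
Let $P_{t,t'}$ denote the transition kernel of the SDE.

\begin{theorem}[No accumulation of error]\label{thm:long}
Assume \textup{(H)} with \textup{(a)}. Suppose that $P_{t,t+N^c}(x,\cdot)$ and $P_{t,t+N^c}(y,\cdot)$ are at total variation distance at most $1/2$ for all $t$, $x$ and $y$. The parameters in Theorem~\ref{thm:poly} can be chosen so that, with probability at least $1-e^{-N}$, every run satisfies
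\[
\sup_{K\ge1}\ \frac1K\sum_{k=1}^K\ \sup_{\phi}|\mu_k(\phi)-\rho_{t_k}^*(\phi)|\le\eps ,
\]
where $\phi$ ranges over the $(c,4)$-tame functions.
\end{theorem}

The proof is in Appendix~\ref{app:long}. No new randomness is injected, so a fixed set of $n$ samples serves for an infinite time.

\subsection{Remarks on the algorithm}\label{sec:remarks}
\paragraph{Cost of training.}
On $\cF$ the loss takes values in $[-2M,M^2+2M]$. Repeatedly making a replacement that violates the stopping rule therefore terminates after at most $5m^2$ replacements. Finding a replacement is a search over $\cG$. For the full family $\cG(a,P)$ we treat this search as an oracle, as is usual for empirical risk minimization. We do not claim that it is efficient or that gradient descent performs it.

No oracle is needed for a prescribed list of $N^c$ observables. The proof of Theorem~\ref{thm:poly} uses only one unit for each observable and each pair of grid times. If the circuits for $b$, $\sigma$ and the observables can be written down in polynomial time, then Appendix~\ref{app:approx} constructs these units in randomized polynomial time. Taking them and their negatives as $\cG$, the search can be done exhaustively. The whole method then uses polynomially many arithmetic operations and evaluations of the coefficients and their first derivatives.

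\paragraph{Other architectures.}
Theorems~\ref{thm:poly}--\ref{thm:long} remain valid for any finite symmetric family of units that contains $\cG(a,P)$. Only $n$ has to grow, and it grows polynomially in $\log|\cG|$.

\paragraph{The role of self-consistency.}
Theorem~\ref{thm:long} has no analogue for networks that are trained to a fixed tolerance on external samples. Take $b=0$, $D=I$ and $\rho_0=1$. The field $s=\gamma e_1\sin2\pi x_1$ has excess loss $\gamma^2/2$ under the exact solution. For every $\gamma>0$, its flow drives almost every point to $\{x_1=0\}$, so the error in $\cos2\pi x_1$ tends to one. When the network is trained on its own samples, such a drift creates a residual, and~\eqref{eq:budget} limits the residual.

\section{Examples}
\subsection{Interacting particles in a moving trap}
Consider a periodic version of the soft spheres studied in~\cite{BVE}, with $N_p$ physical particles in $\R^{\bar d}/\Z^{\bar d}$:
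\[
dX^{(i)}=-\nabla V_t(X^{(i)})\,dt-\sum_{j\ne i}\nabla U(X^{(i)}-X^{(j)})\,dt+\sqrt{2D}\,dW^{(i)},\qquad0<D\le1 .
\]
Let $V$ and $U$ be fixed smooth functions that can be evaluated in polynomial time, multiplied by arbitrary amplitudes. Assume that the time derivatives of $V$ are bounded, and start the particles independently from a fixed smooth positive density. Then (H) holds with (a) once $N$ exceeds $2N_p\bar d$, $1/D$, $T$ and the amplitudes. Theorem~\ref{thm:poly} thus gives energies, Fourier moments and smoothed correlation functions with polynomial resources. It needs no mean-field scaling and no high-temperature condition.

\subsection{Degenerate noise and two-layer networks}
Fix $d$ and $T$, and let $\sigma$ have arbitrary rank, as it does in models of active particles. Take as units the fields $\pm\kappa_0(1+|\omega|)^{-1}e_i\cos(2\pi\omega\cdot x)$ and their sine counterparts, for $\omega\in\Z^d$ with $|\omega|\le n$. Here $\kappa_0$ is a constant chosen so that $\|g\|\le1$. Then $\cF$ consists of two-layer networks, and $\log|\cG|=O(\log n)$. Backward solutions with smooth terminal data are smooth, so their Fourier series give $\Lambda=O(1)$ and $\eta=O(1/n)$. Condition~\eqref{eq:params} allows $M\asymp(n/\log n)^{1/4}$ and $m\asymp h^{-1}\asymp M^2$. By~\eqref{eq:weak0} and Hoeffding's inequality, a given smooth observable is computed with error $O((\log n/n)^{1/4})$ at all grid times up to $T$, with probability at least $1-2/n$. The exponent does not depend on $d$, although the constant does.

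\section{Outlook and conclusions}
We have shown that a probability flow trained on its own samples matches the SDE on smooth, efficiently computable observables, with polynomial resources, whether or not it learns the score. The density and the entropy production rate are accurate as well whenever a small network approximates the score. Several questions remain. We have not optimized the exponent $C$, and we do not claim that SBTM is cheaper than the SDE for computing expectations. We have not treated unbounded drifts on $\R^d$. The most useful next step would be to prove a budget like~\eqref{eq:budget} for deep networks trained by a few gradient steps on a denoising loss, as they are in practice.

\appendix
\numberwithin{equation}{section}

\section{The entropy budget}\label{app:budget}
We assume~\eqref{eq:params} throughout this appendix. For $s\in\cF$, the field $v=b_t-D_ts$ satisfies $|\nabla v|\le2M$ and $|\nabla\cdot v|\le2M$. Hence $h|\nabla v|\le1/2$, and $x\mapsto x+hv(x)$ is a $C^1$ diffeomorphism of $\Omega$. For a matrix $Z$ and $j\ge2$ we have $|\tr Z^j|\le|Z|^j$. The power series of the logarithm therefore gives
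\begin{equation}\label{eq:logdet}
\big|\log\det(I+h\nabla v)-h\nabla\cdot v\big|\le h^2|\nabla v|^2\le4h^2M^2 .
\end{equation}

\subsection{An upper bound on expansion}
The first lemma holds however the networks are chosen.

\begin{lemma}\label{lem:jac}
With probability at least $1-\delta$, for all $K\ge1$ and all choices of $s_0,\dots,s_{K-1}\in\cF$,
\[
\sum_{k<K}\mu_k(\log\det\nabla\Phi_k)\le\ell_0+\frac{K\log(2|\cF|)+\log(1/\delta)}n .
\]
\end{lemma}

\begin{proof}
Fix a deterministic sequence in $\cF^K$. The points $X_K^i$ that it produces are independent with density $\rho_K>0$, and $\E[1/\rho_K(X_K^i)]=|\Omega|=1$. By Markov's inequality,
\[
\prod_{i=1}^n\frac1{\rho_K(X_K^i)}\le\frac{(2|\cF|)^K}\delta
\]
outside an event of probability at most $\delta(2|\cF|)^{-K}$. These probabilities, summed over all sequences and all $K\ge1$, add up to $\delta$. Now take logarithms and use the change of variables formula
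\[
-\log\rho_K(X_K^i)=-\log\rho_0(X_0^i)+\sum_{k<K}\log\det\nabla\Phi_k(X_k^i).\qedhere
\]
\end{proof}

\subsection{A lower bound on expansion}
The next lemma begins with the averaging step familiar from greedy approximation~\cite{Bar}.

\begin{lemma}\label{lem:swap}
Every run satisfies
\begin{equation}\label{eq:expand}
\mu_k(\nabla\cdot v_k)\ge\mu_k(\nabla\cdot b)+\mu_k(|s_k|_D^2)+Mr_k-\frac{3M^2}m .
\end{equation}
\end{lemma}

\begin{proof}
For any field $f$ we have $L_k(s_k+f)-L_k(s_k)=2R_k(f)+\mu_k(|f|_D^2)$. Write $s_k=\frac Mm\sum_jg_j$. Since $\cG=-\cG$, there is a unit $g$ with $R_k(g)=-r_k$. Take $f=\frac Mm(g-g_j)$. The stopping rule and the bound $|g-g_j|_D^2\le4$ give
\[
\frac{2M}m\big(-r_k-R_k(g_j)\big)\ge-\frac{5M^2}{m^2}.
\]
Averaging over $j$ yields $-R_k(s_k)\ge Mr_k-5M^2/(2m)$. Finally, by the definition of $R_k$,
\[
\mu_k(\nabla\cdot v_k)=\mu_k(\nabla\cdot b)+\mu_k(|s_k|_D^2)-R_k(s_k).\qedhere
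\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}
By~\eqref{eq:params}, $\log(2|\cF|)\le1+m\log|\cG|\le nh$. On the event of Lemma~\ref{lem:jac}, the estimate~\eqref{eq:logdet} then gives
\[
h\sum_{k<K}\mu_k(\nabla\cdot v_k)\le1+\ell_0+2t_K .
\]
Combining this with~\eqref{eq:expand}, we obtain
\[
h\sum_{k<K}\big(\mu_k(|s_k|_D^2)+Mr_k\big)\le1+\ell_0+(\beta+3)t_K .
\]
Since $\beta\ge1$, we have $\beta^2+\beta+4\le6\beta^2$, and~\eqref{eq:budget} follows.

For the second assertion, suppose that $w=w'+w''$ with $w'\in\Lambda\conv\cG$ and $\|w''\|\le\eta$. Then $|R_k(w')|\le\Lambda r_k$ and $|R_k(w'')|\le\eta(1+\mu_k(|s_k|_D))\le\eta Q_k$. Hence
\begin{equation}\label{eq:Rw}
|R_k(w)|\le(\Lambda/M+\eta)\,Q_k .
\end{equation}
At time $t_k$, the backward equation gives
\[
\partial_tu+v_k\cdot\nabla u=-\nabla\cdot(D\nabla u)-s_k\cdot D\nabla u ,
\]
and the average of the right-hand side over $\mu_k$ is $-R_k(\nabla u_{t_k})$. We also have $|v_k|^2\le2\beta^2+2|s_k|_D^2$, because $D\preceq I$. Taylor's formula along the segment from $(t_k,X_k^i)$ to $(t_{k+1},X_{k+1}^i)$ therefore yields
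\[
\big|\mu_{k+1}(u_{t_{k+1}})-\mu_k(u_{t_k})+hR_k(\nabla u_{t_k})\big|\le\tfrac12h^2A\big(1+\mu_k(|v_k|^2)\big)\le h^2AQ_k .
\]
Applying~\eqref{eq:Rw} and summing over $k$ proves~\eqref{eq:weak}.\qed

\section{Approximation of backward solutions}\label{app:approx}
From now on, $C$ denotes a constant that depends only on the tameness exponents in the hypotheses and may change from line to line. Since $N\ge2d$, numerical factors and powers of $d$ are absorbed in $N^C$.

Sums and products of a fixed number of $(c,r)$-tame functions are $(C,r)$-tame. If $w$ is $(c,r)$-tame with $r\ge2$, then its first spatial derivatives are $(C,r-1)$-tame. Indeed, a difference quotient with dyadic step $\tau$, formed from values accurate to $\tau^2$, has error at most $N^C\tau$.

\subsection{Linear parabolic equations}
\begin{lemma}\label{lem:pde}
Let $T\le N^c$. Let $\sigma$, $\alpha$, $q$ and $w_0$ be $(c,4)$-tame, and let $D=\sigma\sigma^{\mathsf T}$. Suppose that either $D\succeq N^{-c}I$, or $\sigma$ is independent of $x$ and $T\sup\|\nabla\alpha\|_{\mathrm{op}}\le c\log N$. Let $w$ be the solution on $[0,T]$, with initial value $w_0$, of
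\[
\partial_tw=\cA_tw+q_t,\qquad\cA_t=D_t:\nabla^2+\alpha_t\cdot\nabla .
\]
Then $|\partial_t^i\nabla^jw|\le N^C$ whenever $2i+j\le4$, and each $w_t$ is a $(C,4)$-tame function of $x$.
\end{lemma}

\begin{proof}
\emph{Derivatives.} The solution is smooth because the data are. The maximum principle gives $|w|\le N^C$. For higher derivatives we use Bernstein's method. Let $z_j=|\nabla^jw|^2=\sum_I(\partial^Iw)^2$, where $I$ ranges over ordered $j$-tuples of indices. Then
\begin{equation}\label{eq:bern}
(\partial_t-\cA)z_j=-2\sum_I|\nabla\partial^Iw|_D^2+2\sum_I\partial^Iw\,\big([\partial^I,\cA]w+\partial^Iq\big).
\end{equation}
For $1\le j\le4$, the commutator is a combination of derivatives of $w$ of orders $1$ to $j+1$, with coefficients bounded by $N^C$. It vanishes for $j=0$.

Suppose first that $D\succeq\lambda I$ with $\lambda=N^{-c}$. By Young's inequality there is $\Gamma=N^C$ such that
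\[
(\partial_t-\cA)z_j\le-\lambda z_{j+1}+\Gamma\Big(1+\sum_{i=1}^jz_i\Big),\qquad0\le j\le4 .
\]
Put $\theta=\lambda/(2\Gamma)\le1/2$ and $Z=\sum_{j=0}^4\theta^jz_j$. In the resulting bound for $(\partial_t-\cA)Z$, the coefficient of $z_i$ for $1\le i\le4$ is at most $-\lambda\theta^{i-1}+2\Gamma\theta^i=0$, and that of $z_5$ is negative. Hence $(\partial_t-\cA)Z\le2\Gamma$. The maximum principle gives $Z\le\sup Z|_{t=0}+2\Gamma T$, and so $z_j\le N^C$ for $j\le4$.

In the second case the commutator has order $j$, and its top-order part contributes at most $2jLz_j$ to~\eqref{eq:bern}, where $L=\sup\|\nabla\alpha\|_{\mathrm{op}}$. Thus
\[
(\partial_t-\cA)z_j\le\Big(2jL+\frac1{1+T}\Big)z_j+N^C\Big(1+\sum_{i<j}z_i\Big).
\]
Since $e^{LT}\le N^c$, the maximum principle and induction on $j$ again give $z_j\le N^C$. In both cases the bounds on time derivatives follow from the equation.

\emph{Circuits.} Fix $t$ and $j$. Let $\tau_0\le1$ be a negative power of two, to be chosen below, and divide $[0,t]$ into at most $T/\tau_0+1$ equal steps of length $\tau\le\tau_0$. Let $\xi$ be uniform on $\{\pm1\}^d$. By Taylor's formula and the derivative bounds,
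\begin{equation}\label{eq:euler}
w_{r+\tau}(x)=\tau q_r(x)+\E\,w_r\big(x+\tau\alpha_r(x)+\sqrt{2\tau}\,\sigma_r(x)\xi\big)+O(N^C\tau_0^{3/2}).
\end{equation}
Let $x$ lie on the grid of mesh $\tau_0^2$. Formula~\eqref{eq:euler} remains valid if the coefficients and the scalars $\tau$ and $\sqrt{2\tau}$ are computed to accuracy $\tau_0^2$, and the new point is rounded to the same grid.

Iterate from time $t$ down to time $0$, and evaluate $w_0$ to accuracy $\tau_0^2$ at the last point. This gives a circuit of size $(N/\tau_0)^C$ whose inputs are $x$ and random bits. Its output is bounded by $N^C$, and its mean is within $N^C\tau_0^{1/2}$ of $w_t(x)$. Choose $\tau_0$ with $\tau_0^{-1}\le(2^jN)^C$ so that this bias is at most $2^{-j-1}$ and $\tau_0^2\le2^{-j}$.

Now average $S$ independent copies, with $S$ a power of two. By Hoeffding's inequality, the probability that the average differs from its mean by more than $2^{-j-1}$ at some point of the grid of mesh $2^{-j}$ is at most
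\[
2^{jd+1}\exp\big(-S\,4^{-j}N^{-C}\big).
\]
This is smaller than $e^{-N}$ for some $S\le(2^jN)^C$. Fixing a successful choice of the random bits gives the required circuit.
\end{proof}

\subsection{Lookup units}\label{app:lookup}
The use of diagonally shifted grids goes back to Kolmogorov~\cite{Kol}. Let $\chi:\R\to[0,1]$ be a $1$-periodic, piecewise cubic $C^1$ function with $|\chi'|\le8J$. We require that $\chi=0$ at distance at most $1/(4J)$ from $\Z$, and that $\chi=1$ at distance at least $1/(2J)$ from $\Z$. For $0\le j<J$, set
\[
\chi_j(x)=\prod_{i=1}^d\chi\Big(\frac{x_i}a-\frac jJ\Big),\qquad\pi_j=\chi_j\prod_{l<j}(1-\chi_l).
\]
For each coordinate $i$, at most one $j$ has $x_i/a-j/J$ at distance less than $1/(2J)$ from $\Z$. Since $J>d$, at every point $x$ some $\chi_j$ equals $1$. Hence
\[
\sum_j\pi_j=1-\prod_j(1-\chi_j)=1,\qquad\sum_j|\nabla\pi_j|\le\frac{8J^3\sqrt d}a\le\frac{N^C}a .
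\]
Each $\pi_j$ vanishes near the faces of the $j$th grid, and $y_j$ is locally constant away from those faces. The field~\eqref{eq:unit} is therefore $C^1$, with $|g|+|\nabla g|\le\kappa N^C/a$. Under (H) we have $\|g\|\le N^C\sup(|g|+|\nabla g|)$. So $\kappa=aN^{-C_0}$ gives $\|g\|\le1$ for a suitable $C_0$.

\begin{lemma}\label{lem:unit}
Assume \textup{(H)}, and fix $c_1\ge c$. If $P\ge(N/a)^C$, there is a number $\Lambda\le N^C/a$ such that every $(c_1,2)$-tame vector field $w$ on $\Omega$ satisfies $\|w-\Lambda g\|\le N^Ca$ for some $g\in\cG(a,P)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the smallest power of two with $\nu\ge2N^{c_1}$, and put $\Lambda=\nu/\kappa$. The corners $y_j(x)$ lie on the dyadic grid of mesh $a/J$. A circuit of size $(N/a)^C$ computes the entries of $w$ and $\nabla w$ on this grid to accuracy $a^2$. Let $\nu p$ and $\nu G$ be these approximations, and let $g$ be the corresponding unit. Then $\Lambda g=\sum_j\pi_jw_j$, where $w_j$ is affine on each cell of the $j$th grid. By Taylor's formula, $|w-w_j|\le N^Ca^2$ and $|\nabla(w-w_j)|\le N^Ca$ in each cell. Since $w-\Lambda g=\sum_j\pi_j(w-w_j)$, we obtain
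\[
|w-\Lambda g|+|\nabla(w-\Lambda g)|\le N^Ca^2\Big(1+\sum_j|\nabla\pi_j|\Big)+N^Ca\le N^Ca .\qedhere
\]
\end{proof}

\section{Proofs of the polynomial bounds}
\subsection{Observables}\label{app:poly}
Call a backward solution \emph{admissible} if its terminal value is $(c,4)$-tame and its time interval has length at most $T$.

\begin{proposition}\label{prop:params}
Assume \textup{(H)}. There are parameters as in Theorem~\ref{thm:poly}, and numbers $\Lambda$, $\eta$ and $A$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=.35in]
\item Condition~\eqref{eq:params} holds with $\delta=e^{-N}/2$. Moreover $3M^2/m\le\eps$, $4hM^2\le\eps$ and $\vartheta B(T)\le\eps/4$.
\item Every admissible backward solution satisfies the hypotheses of Theorem~\ref{thm:budget} with these $\Lambda$, $\eta$ and $A$. Every $(c,2)$-tame vector field is within distance $\eta$ of $\Lambda\cG$.
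\item With probability at least $1-e^{-N}$, every run satisfies~\eqref{eq:budget} and
\[
|\mu_k(w)-\rho_k(w)|\le\eps/4\qquad(t_k\le T),
\]
whenever $w=\nabla\cdot v_k$ or $w$ is a time slice of an admissible backward solution.
\end{enumerate}
\end{proposition}

\begin{proof}
After reversing time, Lemma~\ref{lem:pde} applies to admissible solutions with $\alpha=b+\nabla\cdot D$ and $q=0$. It gives a bound $A=N^C$ on their space-time Hessians. It also gives $c_1=c_1(c)\ge c$ such that all the fields $\nabla u_t$ and $u_te_1$ are $(c_1,2)$-tame. By (H), there is $\bar B=N^C$ that bounds both $\beta$ and $B(T)$.

We now choose the parameters in order, each bounded by $N^C$.
\begin{enumerate}[label=\arabic*.,leftmargin=.35in]
\item Choose $a$ so that the error in Lemma~\ref{lem:unit} is at most $\eta=\eps/(16\bar B)$. That lemma then fixes $P$ and $\Lambda\ge1$.
\item Choose $M\ge16\Lambda\bar B/\eps$.
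\item Choose $m\ge3M^2/\eps$, and $h$ with $4hM^2\le\eps$ and $hA\le\eps/(16\bar B)$.
\item Choose $n$ large enough for~\eqref{eq:params}, which is possible because $\log|\cG|\le N^C$.
\end{enumerate}
This proves (i) and (ii).

For (iii), fix $k\le N^c/h$ and a deterministic sequence in $\cF^k$. The resulting points $X_k^i$ are independent with density $\rho_k$. Consider the test functions $g\cdot e_1$ for $g\in\cG$, and $\nabla\cdot(b_{t_k}-D_{t_k}s)/(2M)$ for $s\in\cF$. They are all bounded by $1$. The number of triples consisting of a value of $k$, a sequence and a test function is at most $\exp(N^C)$. By Hoeffding's inequality, after enlarging $n\le N^C$, all the corresponding deviations $|\mu_k(\cdot)-\rho_k(\cdot)|$ are at most $\eps/(8M)$ with probability at least $1-e^{-N}/2$.

This event covers every run, and it proves the claim for $w=\nabla\cdot v_k$. If $w$ is a slice of an admissible solution, then $|w-\Lambda g\cdot e_1|\le\eta$ for some unit $g$. Its deviation is therefore at most $2\eta+\Lambda\eps/(8M)\le\eps/4$. Intersecting with the event of Theorem~\ref{thm:budget} completes the proof.
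\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Work on the event in (iii), and let $u$ be the backward solution with $u_{t_k}=\phi$. By~\eqref{eq:weak0}, $|\mu_k(\phi)-\rho_{t_k}^*(\phi)|\le\eps/4+\eps/4$. Since $\phi$ is itself a slice of $u$, we also have $|\mu_k(\phi)-\rho_k(\phi)|\le\eps/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
We apply Proposition~\ref{prop:params} and Theorem~\ref{thm:poly} with a larger exponent $c'$, to be chosen, and put $\eps'=N^{-c'}$. In this proof $C$ depends only on $c$, and $O(\eps')$ denotes a quantity bounded by $N^C\eps'$. Fix a $(c,5)$-tame field $f$, and write
\[
s^*=\nabla\log\rho^*,\qquad z(t)=\rho_t^*(|f-s^*|_D^2),\qquad\zeta=\zeta(f),\qquad W=W(f).
\]
Let $\dot H(t)$ denote the step function equal to $\dot H_k$ on $[t_k,t_{k+1})$.

\emph{Step 1: the flow produces enough entropy.} Let $\Theta=\nabla\cdot b-|f|_D^2-2\nabla\cdot(Df)$. We have $|s_k|_D^2\ge2s_k\cdot Df-|f|_D^2$ and $\mu_k(s_k\cdot Df)=R_k(f)-\mu_k(\nabla\cdot(Df))$. Hence~\eqref{eq:expand} gives
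\begin{equation}\label{eq:lowerH}
\dot H_k\ge\mu_k(\Theta_{t_k})-2|R_k(f_{t_k})|-\eps' .
\end{equation}
By~\eqref{eq:Rw} and~\eqref{eq:budget}, $h\sum_{k<K}|R_k(f_{t_k})|\le\eps'$. The function $\Theta$ is $(C,4)$-tame, so for $c'$ large, Theorem~\ref{thm:poly} gives $|\mu_k(\Theta_{t_k})-\rho_{t_k}^*(\Theta_{t_k})|\le\eps'$. The map $t\mapsto\rho_t^*(\Theta_t)$ has derivative $\rho_t^*(\partial_t\Theta+\cL\Theta)$, which is bounded by $N^C$, and $h\le\eps'$. Finally, integration by parts gives
\[
\dot H_t^*=\rho_t^*\big(\nabla\cdot b+|s^*|_D^2\big),\qquad\rho_t^*(\Theta_t)=\dot H_t^*-z(t).
\]
Inserting these facts into~\eqref{eq:lowerH}, we obtain
\begin{equation}\label{eq:step1}
\int_0^{t_K}\big(\dot H_t^*-\dot H(t)\big)_+\,dt\le\zeta+O(\eps').
\end{equation}
The change of variables formula gives $H(\rho_{k+1})-H(\rho_k)=\rho_k(\log\det\nabla\Phi_k)$. By~\eqref{eq:logdet} and Proposition~\ref{prop:params}, this equals $h\dot H_k+hO(\eps')$. Summing over $k$,
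\begin{equation}\label{eq:Hdiff}
H(\rho_{t_K}^*)-H(\rho_K)=\int_0^{t_K}\big(\dot H_t^*-\dot H(t)\big)\,dt+O(\eps').
\end{equation}

\emph{Step 2: a tame lower bound for $\log\rho^*$.} The logarithm of the solution satisfies
\[
\partial_t\log\rho^*=\nabla\cdot(Ds^*)-b\cdot s^*+|s^*|_D^2-\nabla\cdot b .
\]
Let $\psi$ solve the linear equation
\[
\partial_t\psi=\nabla\cdot(D\nabla\psi)+(2Df-b)\cdot\nabla\psi-|f|_D^2-\nabla\cdot b,\qquad\psi_0=\log\rho_0 .
\]
By Lemma~\ref{lem:pde}, each $\psi_t$ is $(C,4)$-tame. The difference $w=\log\rho^*-\psi$ solves
\[
\partial_tw=\nabla\cdot(D\nabla w)+(2Df-b)\cdot\nabla w+|f-s^*|_D^2,\qquad w_0=0 .
\]
The maximum principle gives $w\ge0$. It also gives $\log\rho_t^*\le\ell_0+\beta t$ and $\psi_t\ge\inf\log\rho_0-t(\beta+\sup|f|^2)$, so that $w\le W$.

Let $F(w)=W(e^{w/W}-1)\ge w$. Using~\eqref{eq:fpe} and integrating by parts,
\begin{align*}
\frac d{dt}\rho_t^*\big(F(w)\big)
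&=\rho_t^*\Big(2F'(w)\,(f-s^*)\cdot D\nabla w-F''(w)|\nabla w|_D^2+F'(w)|f-s^*|_D^2\Big)\\
&\le\rho_t^*\Big(\Big[\frac{F'(w)^2}{F''(w)}+F'(w)\Big]|f-s^*|_D^2\Big)\le e(W+1)\,z(t).
\end{align*}
Since $W\ge1$, it follows that $\rho_t^*(w_t)\le6W\zeta$ for all $t\le T$.

\emph{Step 3: conclusion.} At time $t_K$, we use $\psi\le\log\rho^*$ and then apply Theorem~\ref{thm:poly} to $\psi_{t_K}$:
\begin{align*}
0\le\kl{\rho_K}{\rho_{t_K}^*}&\le-H(\rho_K)-\rho_K(\psi_{t_K})\\
&\le-H(\rho_K)-\rho_{t_K}^*(\psi_{t_K})+\eps'\\
&=H(\rho_{t_K}^*)-H(\rho_K)+\rho_{t_K}^*(w_{t_K})+\eps' .
\end{align*}
By~\eqref{eq:step1}, \eqref{eq:Hdiff} and Step 2, the divergence is at most $7W\zeta+O(\eps')$. The nonnegativity of the last line, together with~\eqref{eq:Hdiff}, also shows that
\[
\int_0^{t_K}\big(\dot H(t)-\dot H_t^*\big)\,dt\le6W\zeta+O(\eps').
\]
Now use $|x|=x+2(-x)_+$ and~\eqref{eq:step1} to get $\int_0^{t_K}|\dot H(t)-\dot H_t^*|\,dt\le8W\zeta+O(\eps')$. Choose $c'$, depending only on $c$, so large that the terms $O(\eps')$ are at most $\eps$. Neither the parameters nor the event depend on $f$, so we may take the infimum over $f$.\qed

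\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}
By the mixing hypothesis, the oscillation of a backward solution is halved over each interval of length $N^c$. A $(c,4)$-tame function has oscillation at most $2N^c$. Hence there is $\tau\le N^C$ such that $\osc P_{t,t'}\phi\le\eps/2$ for every such $\phi$ whenever $t'-t\ge\tau$.

Apply Proposition~\ref{prop:params} with the horizon $T'=\max\{T,\tau+1\}$, and with an exponent $c'$ such that $T'\le N^{c'}$ and $\eps'=N^{-c'}\le\eps/2$. Put $q=\lceil\tau/h\rceil$, so that $\tau\le t_q\le T'$, and let
\[
E_k=\sup_\phi|\mu_k(\phi)-\rho_{t_k}^*(\phi)| .
\]
For $k\le q$, Theorem~\ref{thm:poly} gives $E_k\le\eps/2$. For $k>q$, let $u$ be the backward solution on $[t_{k-q},t_k]$ with $u_{t_k}=\phi$. Then $\rho_{t_k}^*(\phi)=\rho_{t_{k-q}}^*(u_{t_{k-q}})$, and this differs from $\mu_{k-q}(u_{t_{k-q}})$ by at most $\osc u_{t_{k-q}}\le\eps/2$. By~\eqref{eq:weak},
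\[
E_k\le\frac\eps2+\vartheta\,h\sum_{j=k-q}^{k-1}Q_j .
\]
Let $K>q$. When we sum over $k\le K$, each $Q_j$ occurs at most $q$ times. Since $qB(t_K)\le KB(t_q)$, the budget~\eqref{eq:budget} yields
\[
\frac1K\sum_{k=1}^KE_k\le\frac\eps2+\vartheta\,\frac qK\,B(t_K)\le\frac\eps2+\vartheta B(T')\le\eps .
\]
This completes the proof.\qed

\end{document}
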